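# Near-Optimal Query Complexity for Linear Fisher and Exchange Markets via Block-Coordinate Polling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often the participants of a market must be consulted before an equilibrium is known. As in block-coordinate market dynamics, one buyer or one item is consulted at a time. Each answer reveals a single valuation. Consider a linear Fisher market with $n$ buyers, $m$ items, and known budgets that sum to one and are each at least $\sigma$. We give a randomized algorithm that finds every equilibrium price and utility to relative error $\epsilon$ using $O\big((n+m)\log^5\frac{n+m}{\sigma\epsilon}\big)$ queries. This bound is independent of the valuations and optimal up to the logarithmic factors. The same number of queries yields an approximate equilibrium of a linear exchange market whose known endowment shares are at least $\sigma$. Both results follow from a theorem on bounded monotone variational inequalities with hidden two-variable constraints. For constraints in any fixed number of variables, which model complementary goods, we obtain a subquadratic bound. Our bounds count queries rather than arithmetic, and they use both buyer and item queries.

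## 1 Introduction

A market equilibrium consists of prices and an allocation under which the items are sold and every buyer obtains a best affordable bundle. Equilibria underlie mechanisms for fair division and models of advertising markets. In these applications the valuation matrix is very large. Yet a linear Fisher market always has an equilibrium that uses fewer than $n+m$ of its $nm$ cells. The difficulty lies in finding those cells.

Nan, Gao and Kroer (2023) proposed dynamics in which a single item or a single buyer acts in each step. In their experiments on linear markets, these block-coordinate methods reached high accuracy with less work than full-gradient methods. Their guarantees are either polynomial in $1/\epsilon$ or governed by a Hoffman constant of the instance. This leaves a basic question: how many one-at-a-time interactions does an accurate equilibrium require?

We show that polylogarithmically many interactions per participant suffice on average, whatever the valuations are. This holds even though each interaction reveals one cell rather than a whole row or column.

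**Summary of contribution.** We introduce *block-coordinate polling* (BCP), a cutting-plane method that tests each proposal on at most one randomly chosen participant. Write $N=n+m$, and let $\tilde O$ hide polylogarithmic factors in the size, accuracy and range parameters of each statement. With high probability, BCP achieves the following.

- It solves bounded, strictly feasible monotone variational inequalities with $d$ variables and hidden two-variable constraints in $\tilde O(d)$ polls (Theorem 1).
- It finds an $\epsilon$-equilibrium of a linear Fisher market in $\tilde O(N)$ queries (Theorem 2). It finds an exact one if the log-valuations are independent with bounded densities (Corollary 1). Finding the prices and utilities requires $\Omega(N/\log N)$ queries (Proposition 1).
- It finds an approximate equilibrium of a linear exchange market with known endowments in $\tilde O(N)$ queries (Theorem 3).
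- For fixed $k\ge3$, it handles constraints in $k$ variables in $\tilde O(d^{2-1/k})$ polls. This covers buyers who need bundles of up to $k-1$ complementary items (Theorem 4 and Corollary 2).

We do not analyze running time, and we report no experiments.

**Preliminaries and notation.** Each item $j\in[m]$ has unit supply. Buyer $i\in[n]$ has a known budget $B_i\ge\sigma>0$, with $\sum_iB_i=1$, and utility $u_i=\sum_jv_{ij}x_{ij}$. The valuations $v_{ij}\ge0$ are hidden. Every buyer values some item, and every item is valued by some buyer.

We use the standard properties of the Eisenberg–Gale (EG) program (Eisenberg and Gale 1959; Cole et al. 2017). An equilibrium exists, and its prices $p^*$ and utilities $u^*$ are unique. With the *utility prices* $\beta_i^*=B_i/u_i^*$,

$$\textstyle\sum_jp_j^*=1,\qquad p_j^*=\max_i\beta_i^*v_{ij},\qquad x^*_{ij}>0\ \Rightarrow\ p_j^*=\beta_i^*v_{ij}.$$

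A pair $(x,p)$ is an *$\epsilon$-equilibrium* if every item is fully allocated, every budget is exactly spent, and $x_{ij}>0$ implies $v_{ij}/p_j\ge e^{-\epsilon}\max_{j'}v_{ij'}/p_{j'}$. A *submarket* keeps some cells of the valuation matrix and sets the others to zero.

The algorithm may make two kinds of query. Ties are broken arbitrarily.

- A *buyer query* posts prices $p>0$ to buyer $i$. It returns an item $j$ that maximizes $v_{ij}/p_j$, together with $v_{ij}$.
- An *item query* auctions item $j$ under multipliers $\beta>0$. It returns a buyer $i$ who maximizes $\beta_iv_{ij}$, together with $v_{ij}$.

Throughout, $\epsilon\in(0,1/2]$ and logarithms are natural.

## 2 Related Work

Proportional response converges at a rate polynomial in $1/\epsilon$ (Birnbaum, Devanur and Xiao 2011), as does the accelerated price adjustment of Chen, Jiang and So (2025). Projected gradient and its block-coordinate version converge linearly with instance-dependent constants (Gao and Kroer 2020; Nan, Gao and Kroer 2023). Bei, Garg and Hoefer (2019) reach high accuracy with polynomially many aggregate demand queries. The decomposable method of Dong et al. (2022) needs a number of subgradients nearly linear in the total size of the summands, which here is $nm$. Fast high-accuracy solvers, such as that of Jiang et al. (2026) for two-sparse problems, read the whole input. We know of no earlier $o(nm)$ bound in our query model that holds for $n=m$ at every inverse-polynomial accuracy.

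The closest work concerns bipartite matching, which corresponds to valuations in $\{0,1\}$. Nisan (2021) introduced the demand query model for it, proved an $O(n^{3/2})$ bound, and noted the variant in which both sides may be queried. Blikstad et al. (2022) obtained $\tilde O(n)$ queries by cutting planes when a single query may search the *entire* graph. Answering one such query takes up to $n$ of ours.

BCP draws on several known ideas:

- center-of-gravity cuts and exponential weights on a convex set;
- accuracy certificates (Nemirovski, Onn and Rothblum 2010);
- sampling according to online sensitivity (Cohen, Musco and Pachocki 2016).

Lemma 1 is a continuous relative of Hopcroft's (1971) rule of processing the smaller half, and its form resembles the pointwise gradients of Hajłasz (1996). Section 6 uses a saddle-point form of the convex program of Devanur, Garg and Végh (2016). Section 7 adapts the sampling argument of Katz and Trevisan (2000) for locally decodable codes.

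## 3 Block-Coordinate Polling for Hidden Constraints

Let $R\ge d$ exceed a suitable absolute constant, and let $Q\subseteq[-R,R]^d$ be a known box. A hidden set $E$ contains at most $R$ affine functions of the form

$$\xi(z)=z_j-c\,z_i-c',\qquad i\ne j,\quad 1/R\le c\le R. \tag{1}$$

For $H\subseteq E$, let $K_H=\{z\in Q:\xi(z)\ge0\ \ \forall\xi\in H\}$, and let $K=K_E$. A *poll* of coordinate $j$ at $z$ returns some $\xi\in E$ that involves $z_j$ and has $\xi(z)<0$, or reports that there is none.

We are given a point $z^0$ with $z^0+[-1/R,1/R]^d\subseteq K$. We are also given a monotone map $F:Q\to\mathbb R^d$ with $|\langle F(z),w-w'\rangle|\le1$ for all $z,w,w'\in Q$. The goal is to solve the variational inequality for $F$ on $K$.

A cutting-plane method needs only $O(d\log R)$ violated constraints, but finding each one may take $d$ polls. BCP therefore does not verify its proposals. It polls just often enough that their weighted *average* is feasible.

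**Polling strategy.** The algorithm keeps a *history* of accepted proposals $z^s$ with weights $a_s>0$, starting from $z^0$ with $a_0=1$. The total weight $A=\sum_sa_s$ never exceeds $R^4$. The history defines a norm on affine functions:

$$\|\eta\|=\tfrac1R\|\nabla\eta\|_1+\sum\nolimits_sa_s|\eta(z^s)|.$$

Let $\mathcal X=[d]\times\mathbb R^2$, equipped with counting measure times Lebesgue measure. We identify $(\ell,\alpha,\alpha')\in\mathcal X$ with the function $z\mapsto\alpha z_\ell+\alpha'$. Write $e_j$ for the function $z\mapsto z_j$, and define

$$Z_j(r)=\int_{\mathcal X}e^{-\|e_j-\eta\|/r}\,d\eta,\qquad \Psi_j=\int_{R^{-2}}^{R^8}\log Z_j(r)\,\frac{dr}r .$$

Let $g_j(a,z)$ be the amount by which $\Psi_j$ would decrease if $(a,z)$ were appended to the history. It is continuous and nondecreasing in $a$, and $g_j(0,z)=0$.

The next lemma is the central estimate. It bounds the effect of a proposal on every possible constraint by two quantities attached to single coordinates. Each of these has a small total over the whole run.

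**Lemma 1.**

(a) For every history and every $j$, the sum of $g_j$ over the accepted proposals is $O(\log^2R)$.

(b) Suppose $\xi\in E$ involves coordinates $i$ and $j$, $\xi(z)<0$ for some $z\in Q$, and $g_i(a,z)+g_j(a,z)\le1/16$. Then
$$a|\xi(z)|\le41\,\|\xi\|\,\big(g_i(a,z)+g_j(a,z)\big).$$

**Proposals.** Let $\psi(t)=\min\{t,t/2\}$, and define the concave function

$$W(w)=\sum\nolimits_s\psi\big(a_s\langle F(z^s),z^s-w\rangle\big).$$

The next proposal is the centroid of the density proportional to $e^W$ on $K_H$, where $H$ is the set of constraints found so far. Algorithm 1 states the method. In it, $\tau_0$ is a small absolute constant, $k=2$ is the number of variables per constraint, and $\kappa=1500\,k\log^2R$.

> **Algorithm 1: Block-Coordinate Polling (BCP)**
>
> Set $H\leftarrow\emptyset$ and $h_j\leftarrow0$ for all $j$. While $A<R^4$:
>
> 1. Let $\mu$ have density proportional to $e^W$ on $K_H$, and let $z$ be its centroid.
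> 2. Write $q_j=\kappa(1+h_j)\,g_j(a,z)$. Choose the largest $a\le R^4-A$ such that $\sum_jq_j\le1$ and $a\,\mathbf E_{w\sim\mu}|\langle F(z),z-w\rangle|\le\tau_0$.
> 3. Pick coordinate $j$ with probability $q_j$ and poll it at $z$. With the remaining probability, poll nothing.
> 4. If the poll returns $\xi$, *reject*: add $\xi$ to $H$ and increase $h_j$ by one. Otherwise *accept*: append $(a,z)$ to the history.
>
> Choose $\theta_s\in[1/2,1]$ to minimize $\max_{w\in K_H}\sum_s\theta_sa_s\langle F(z^s),z^s-w\rangle$. Return $H$ and $y=\sum_s\lambda_sz^s$, where $\lambda_s\propto\theta_sa_s$ and $\sum_s\lambda_s=1$.

The counters $h_j$ are needed because a poll returns only one constraint. That constraint may conceal other violated constraints at the same coordinate.

**Convergence analysis.** Accepted proposals may be infeasible, but their violations are outweighed by their slack.

**Lemma 2.** With probability at least $1-1/R$, the following holds at all times. For every choice of $\theta_s\in[1/2,1]$, the average of the points $z^s$ with weights proportional to $\theta_sa_s$ lies in $K$.

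The choice of $\psi$ matches this range of reweightings, and it gives a volume argument.

**Lemma 3.** Suppose the event of Lemma 2 holds. Then there are $O(d\log R)$ rejections, and $O(d\log R)$ acceptances in which the bound $\tau_0$ is attained. Moreover, $\max_{K_H}W\le2+6d\log R$ at all times.

**Theorem 1.** With probability at least $1-1/R$, BCP stops after $O(d\log^5R)$ iterations, $|H|=O(d\log R)$, $y\in K$, and

$$\sum\nolimits_s\lambda_s\langle F(z^s),z^s-w\rangle\le1/R\qquad\text{for all }w\in K_H. \tag{2}$$

The proofs are in Appendix A. In applications we abort if the iteration bound is exceeded, so the query bounds always hold.

## 4 Block-Coordinate Polling for the EG Program

The dual of the EG program is

$$\min_{p,\beta}\ \sum\nolimits_jp_j-\sum\nolimits_iB_i\log\beta_i\qquad\text{s.t.}\quad p_j\ge v_{ij}\beta_i\quad\forall i,j. \tag{D}$$

Its objective is known, and each constraint involves two variables. Polling $\beta_i$ takes one buyer query, and polling $p_j$ takes one item query. After one query to each participant, the problem can be rescaled so that no parameter depends on the valuations.

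**Theorem 2.** There is a randomized algorithm that makes $O\big(N\log^5\frac N{\sigma\epsilon}\big)$ buyer and item queries in any linear Fisher market. With probability at least $1-\epsilon$, it finds a submarket with $O\big(N\log\frac N{\sigma\epsilon}\big)$ cells with the following property. Every equilibrium $(x,p)$ of the submarket is an $\epsilon$-equilibrium of the full market, and

$$|\log(p_j/p_j^*)|\le\epsilon,\qquad|\log(u_i/u_i^*)|\le\epsilon\qquad\text{for all }i,j.$$

The algorithm knows the submarket, so it obtains $x$, $p$ and $u$ without further queries.

**Exact equilibria.** The dependence on $\epsilon$ is only polylogarithmic, so a little noise in the valuations is enough for exact recovery.

**Corollary 1.** Fix the set of positive cells. Suppose the corresponding values $\log v_{ij}$ are independent, with densities bounded by a known $\rho\ge1$. For $\delta\in(0,1/2]$, an exact equilibrium can be found with probability at least $1-\delta$ using $O\big(N\log^5\frac{N\rho}{\sigma\delta}\big)$ queries.

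**Lower bound.** The dependence on $N$ in Theorem 2 is nearly optimal.

**Proposition 1.** Suppose an algorithm returns, in every market and with probability at least $1/2$, all equilibrium prices and utilities within a factor $e^{1/6}$. Then it makes $\Omega(N/\log N)$ queries in the worst case.

The proofs are in Appendix B.

## 5 Economic Interpretation of the Polling Rule

This section is informal, and the proofs do not rely on it.

BCP describes a market maker who proposes prices for the items and utility prices for the buyers. It then asks one participant whether some trade would be profitable at these terms. If so, it records the trade and withdraws the proposal. Otherwise the proposal enters a running average.

The quantity $Z_j(r)$ measures how many participants have moved in step with $j$, up to rescaling and to a resolution $r$. Trades within a group that moves together stay about as attractive as before, so the group needs little polling. When a group splits, $\log Z_j$ falls most for the smaller part. That part is polled, and its members can report the trades between the two parts.

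A participant can be in the smaller part only logarithmically often at each resolution, which explains Lemma 1(a). The smaller part may consist of buyers or of items, which is why BCP uses both kinds of query.

## 6 Block-Coordinate Polling for Exchange Markets

In a linear exchange market, buyer $i$ owns a known share $\omega_{ij}$ of item $j$, with $\sum_i\omega_{ij}=1$. Her income is $B_i(p)=\sum_j\omega_{ij}p_j$. The queries are unchanged.

Incomes now depend on prices, so (D) no longer suffices. We instead solve a convex–concave game in which both players face the hidden constraints of (D). One player averages prices, and the other averages their logarithms. The generality of Theorem 1 allows both at once.

**Theorem 3.** Suppose $\omega_{ij}\ge\sigma>0$ for all $i,j$. With $O\big(N\log^5\frac N{\sigma\epsilon}\big)$ queries and probability at least $1-\epsilon$, one can find $(x,p)$ with $\sum_jp_j=1$ such that:

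1. every item is fully allocated;
2. $x_{ij}>0$ implies $v_{ij}/p_j\ge e^{-\epsilon}\max_{j'}v_{ij'}/p_{j'}$;
3. $e^{-\epsilon}B_i(p)\le\langle p,x_i\rangle\le e^\epsilon B_i(p)$ for all $i$.

For arbitrary endowments, $O(N\log^5(N/\epsilon))$ queries give the same result with condition 3 replaced by $\sum_i|\langle p,x_i\rangle-B_i(p)|\le4\epsilon$.

The proof is in Appendix C.

## 7 Block-Coordinate Polling for Complementary Goods

Now replace (1) by arbitrary affine constraints with at most $k$ variables each. Lemma 1 no longer applies, so we change the polling rule.

For $S\subseteq[d]$ with $1\le|S|\le k$, let $\varrho_S$ be the maximum of $a|\eta(z)|/\|\eta\|$ over nonzero affine functions $\eta$ of the coordinates in $S$. Let $g(a,z)$ solve

$$\min_{g\ge0}\ \sum\nolimits_j(1+h_j)g_j\qquad\text{s.t.}\quad\sum\nolimits_{j\in S}g_j\ge\varrho_S\quad\forall S. \tag{3}$$

We take a solution for $a=1$ and scale it linearly in $a$.

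**Theorem 4.** Fix $k\ge3$. With the rule (3), Theorem 1 holds for constraints in at most $k$ variables, with $O(d^{2-1/k}\log^6R)$ iterations.

For the market application, give each buyer $i$ a hidden nonempty list of bundles $b\in\mathbb R_+^m$, each worth one unit of utility. Her utility is

$$u_i(x_i)=\max\Big\{\sum\nolimits_bt_b:\ t\ge0,\ \sum\nolimits_bt_b\,b\le x_i\Big\}.$$

Assume that each bundle has between $1$ and $k-1$ nonzero entries, all in $[1/U,U]$. Assume also that there are at most $U$ bundles in total, where $U$ is known.

A query now posts $(p,\beta)$. A buyer query returns a bundle of that buyer with $\langle p,b\rangle<\beta_i$, if one exists. An item query returns such a buyer and bundle, with the bundle containing the item, if one exists.

**Corollary 2.** For fixed $k\ge3$, $O\big(N^{2-1/k}\log^6\frac{NU}{\sigma\epsilon}\big)$ queries suffice to do the following with probability at least $1-\epsilon$: estimate every $u_i^*$ within a factor $e^\epsilon$, and find a feasible allocation that gives every buyer at least $e^{-\epsilon}u_i^*$.

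The proofs are in Appendix D.

## 8 Conclusion and Future Work

Consulting one buyer or one item at a time, near-linearly many queries determine a high-accuracy equilibrium of a linear Fisher or exchange market. For Fisher markets, this settles the query complexity of finding prices and utilities up to polylogarithmic factors.

We leave three questions open:

- Do buyer queries alone suffice at this accuracy?
- Can an exact equilibrium be found with $\tilde O(N)$ queries for all valuations?
- Can the centroid be replaced by an update as cheap as a block-coordinate gradient step?

## Appendix A: Block-Coordinate Polling for Hidden Constraints

We use two known facts about log-concave distributions.

- **Grünbaum's inequality** (see Lovász and Vempala 2007). Under a log-concave density, every closed halfspace that contains the centroid has probability at least $1/e$.
- **Borell's lemma** (Borell 1974). Linear images of log-concave distributions are log-concave. There is an absolute constant $c_0>0$ such that $\mathbf Ee^{c_0|Y|}\le2$ for every real log-concave $Y$ with $\mathbf E|Y|=1$.

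Write $\varphi(t)=1-e^{-t}$. On $[0,\infty)$ this function is increasing and subadditive, and $\varphi(t)\ge t/2$ for $t\le1$.

### A.1 Proof of Lemma 1

(a) For $\eta=(\ell,\alpha,\alpha')$ and any history,

$$\|e_j-\eta\|\ge\tfrac1R\,|\alpha-\mathbf 1_{\ell=j}|+|z_j^0-\alpha z_\ell^0-\alpha'|.$$

Integrating over $\alpha'$ and then over $\alpha$, and summing over $\ell$, gives $Z_j(r)\le4dRr^2$.

For $\ell=j$, the bounds $A\le R^4$ and $|z_j^s|\le R$ give

$$\|e_j-\eta\|\le2R^5|1-\alpha|+R^4|\alpha'|.$$

Hence $Z_j(r)\ge2r^2/R^9$.

So for each $r$, the value $\log Z_j(r)$ stays in an interval of length $\log(2R^{11})$. The values $g_j$ telescope, and their sum is at most $10\log R\cdot\log(2R^{11})$.

(b) For an affine function $\zeta$ of one coordinate, let $\pi_{\zeta,r}$ be the probability measure on $\mathcal X$ with density proportional to $e^{-\|\zeta-\eta\|/r}$. Define

$$\gamma(\zeta,r)=\mathbf E_{\eta\sim\pi_{\zeta,r}}\,\varphi\big(a|\zeta(z)-\eta(z)|/r\big).$$

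Let $Z_j^+$ be the value of $Z_j$ after $(a,z)$ is appended. Then

$$\gamma(e_j,r)=1-\frac{Z_j^+(r)}{Z_j(r)}\le\log\frac{Z_j(r)}{Z_j^+(r)},\qquad\text{so}\qquad\int_{R^{-2}}^{R^8}\gamma(e_j,r)\,\frac{dr}r\le g_j. \tag{4}$$

Write $\xi=e_j-\zeta$, where $\zeta=c\,e_i+c'$. The map $\eta\mapsto c\eta+c'$ is a bijection of $\mathcal X$ with constant Jacobian, and $\|\zeta-(c\eta+c')\|=c\|e_i-\eta\|$. It therefore carries $\pi_{e_i,r/c}$ to $\pi_{\zeta,r}$. Consequently $\gamma(\zeta,r)=\gamma(e_i,r/c)$.

Let $D=\|\xi\|$ and $r\in[D,eD]$. Since $\|e_j-\zeta\|\le r$, the triangle inequality gives $\pi_{e_j,r}\le e^2\pi_{\zeta,r}$. For every $\eta$,

$$|\xi(z)|\le|z_j-\eta(z)|+|\zeta(z)-\eta(z)|.$$

Multiply by $a/r$, apply $\varphi$, and average over $\eta\sim\pi_{e_j,r}$. This yields

$$\varphi\Big(\frac{a|\xi(z)|}{eD}\Big)\le\gamma(e_j,r)+e^2\,\gamma(e_i,r/c). \tag{5}$$

We check that these scales are covered by (4). Since $\xi(z)<0\le\xi(z^0)$, the function $\xi$ vanishes somewhere in $Q$. As $\|\nabla\xi\|_1\le2R$, it follows that $|\xi|\le4R^2$ on $Q$. Thus $1/R\le D\le5R^6$, and both $r$ and $r/c$ lie in $[R^{-2},R^8]$.

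The measure $dr/r$ has mass one on $[D,eD]$. Integrating (5) against it and using (4) gives

$$\varphi\Big(\frac{a|\xi(z)|}{eD}\Big)\le e^2(g_i+g_j)<\tfrac12 .$$

The argument of $\varphi$ is therefore less than one. Hence $a|\xi(z)|\le2e^3D(g_i+g_j)$, and $2e^3<41$. ∎

### A.2 Proof of Lemma 2

In every iteration, $\sum_jg_j\le1/\kappa\le1/16$. By Lemma 1(b), every constraint $\xi$ violated by the proposal satisfies

$$a|\xi(z)|\le41\,\|\xi\|\sum\nolimits_{j\text{ in }\xi}g_j. \tag{6}$$

We use only (6) and the fact that each constraint has at most $k$ variables.

Call an iteration *bad for $j$* if its proposal violates a constraint involving $j$. If $j$ is polled in such an iteration, the proposal is rejected and $h_j$ increases. Proposals lie in $K_H$, so no constraint is found twice. Hence $h_j\le R-1$ in every iteration that is bad for $j$.

Fix $j$ and $h$, and consider the iterations that are bad for $j$ while $h_j=h$. Define a process that equals the exponential of the sum of their probabilities $q_j$ until $j$ is polled in one of them, and equals zero from then on. It starts at one, and it is a nonnegative supermartingale because $e^q(1-q)\le1$. By Ville's inequality, it reaches $R^3$ with probability at most $R^{-3}$.

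There are at most $R^2$ pairs $(j,h)$. So with probability at least $1-1/R$, none of these processes reaches $R^3$. On this event, for every $j$,

$$\sum_{\text{accepted and bad for }j}g_j\ \le\ \sum_{h=0}^{\lfloor R\rfloor-1}\frac{3\log R}{\kappa(1+h)}\ \le\ \frac{6\log^2R}\kappa=\frac1{250k}. \tag{7}$$

Now fix $\xi\in E$ and any time. Let $P$ and $M$ be the sums of the positive and negative parts of $a_s\xi(z^s)$ over the history. The norm only grows over time, so (6) and (7) give

$$M\le\tfrac{41}{250}\|\xi\|\le\tfrac16\|\xi\|.$$

The cube around $z^0$ is feasible, so $\|\nabla\xi\|_1/R\le\xi(z^0)\le P$. Therefore $\|\xi\|\le2P+M$, and so $M\le P/2$. For any $\theta_s\in[1/2,1]$, it follows that

$$\sum\nolimits_s\theta_sa_s\xi(z^s)\ge P/2-M\ge0.$$

Since $\xi$ is affine and $Q$ is convex, the weighted average lies in $K$. ∎

### A.3 Proof of Lemma 3

Let $\mathcal M=\int_{K_H}e^W$. Initially $\mathcal M\le e(2R)^d$.

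*The mass decreases.* A rejection removes a halfspace that contains the centroid. By Grünbaum's inequality, it multiplies $\mathcal M$ by at most $1-1/e$.

An acceptance multiplies $\mathcal M$ by $\mathbf Ee^{\psi(X)}$, where $X=a\langle F(z),z-w\rangle$ and $w\sim\mu$. This variable is log-concave with mean zero. Let $\tau=\mathbf E|X|\le\tau_0$. Its positive and negative parts each have mean $\tau/2$, so $\mathbf E\psi(X)=-\tau/4$.

If $\tau_0\le c_0/2$, Borell's lemma gives $\mathbf E[X^2e^{|X|}]\le C\tau^2$ for an absolute constant $C$. Use $e^t\le1+t+t^2e^{|t|}$ and $|\psi(X)|\le|X|$. For a small enough constant $\tau_0$,

$$\mathbf Ee^{\psi(X)}\le1-\tau/4+C\tau^2\le1-\tau/8.$$

Thus $\mathcal M$ never increases. It falls by a constant factor in each iteration counted in the lemma.

*The mass stays large.* Let $W^*=\max_{K_H}W$. Since $\psi(t)=\min_{\theta\in[1/2,1]}\theta t$, the minimax theorem gives

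$$W^*=\min_{\theta}\ \max_{w\in K_H}\ \sum\nolimits_s\theta_sa_s\langle F(z^s),z^s-w\rangle. \tag{8}$$

Take a minimizing $\theta$, and let $y$ be the corresponding weighted average. By Lemma 2, $y\in K\subseteq K_H$. Monotonicity of $F$ gives

$$W^*\ge\sum\nolimits_s\theta_sa_s\langle F(z^s),z^s-y\rangle\ge\Big\langle F(y),\sum\nolimits_s\theta_sa_s(z^s-y)\Big\rangle=0.$$

Let $w^*$ attain $W^*$, and consider the cube

$$(1-R^{-4})\,w^*+R^{-4}\big(z^0+[-1/R,1/R]^d\big)\subseteq K_H.$$

Its volume is $(2R^{-5})^d$. The function $\psi$ is $1$-Lipschitz and $A\le R^4$, so $W\ge W^*-1$ on this cube. Therefore

$$e^{W^*-1}(2R^{-5})^d\le\mathcal M\le e(2R)^d.$$

This gives $W^*\le2+6d\log R$. Since $W^*\ge0$, it also shows that $\log\mathcal M$ decreases by at most $2+6d\log R$ in total. ∎

### A.4 Proof of Theorem 1

Work on the event of Lemma 2, and consider any finite initial part of the run. Apart from the last iteration of the algorithm, every iteration is either counted in Lemma 3 or is an acceptance with $\sum_jq_j=1$.

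Let $\bar h_j$ be the counters at the end of this part. By Lemma 3, $\sum_j\bar h_j=|H|=O(d\log R)$. By Lemma 1(a), the number of acceptances with $\sum_jq_j=1$ is at most

$$\kappa\sum\nolimits_j(1+\bar h_j)\sum_{\text{accepted}}g_j=O(\log^2R)\cdot O(d\log R)\cdot O(\log^2R).$$

Hence the algorithm stops after $O(d\log^5R)$ iterations.

At termination, $y\in K$ by Lemma 2, and $\sum_s\theta_sa_s\ge R^4/2$. By (8) and Lemma 3, the left side of (2) is at most $(4+12d\log R)/R^4\le1/R$. ∎

## Appendix B: Block-Coordinate Polling for the EG Program

### B.1 Proof of Theorem 2

*Rescaling.* Query every buyer at unit prices to learn $\nu_i=\max_jv_{ij}$. Then query every item at $\beta_i=1/\nu_i$ to learn $\nu'_j=\max_iv_{ij}/\nu_i\in(0,1]$. Let $H_0$ be the set of revealed cells, and let $\hat v_{ij}=v_{ij}/(\nu_i\nu'_j)\le1$.

Use one coordinate for each buyer and each item, with $\beta_i=e^{z_i}/\nu_i$ and $p_j=\nu'_je^{z_j}$. Up to an additive constant, (D) becomes the minimization of the convex function

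$$f(z)=\sum\nolimits_j\nu'_je^{z_j}-\sum\nolimits_iB_iz_i\qquad\text{s.t.}\quad z_j-z_i-\log\hat v_{ij}\ge0\ \text{ whenever }v_{ij}>0. \tag{9}$$

A query finds the most violated constraint at its participant, so it implements a poll.

Consider any submarket that contains $H_0$, including the full market. At its equilibrium all prices are at most one, so $B_i\nu_i\le u_i\le m\nu_i$. Hence $e^{z_i}\in[\sigma/m,1]$ for every buyer.

For every item, $e^{z_j}$ is the maximum of $\hat v_{ij}e^{z_i}$ over its retained cells. One of these cells has $\hat v_{ij}=1$. Hence $e^{z_j}\in[\sigma/m,1]$ as well.

All these equilibria therefore lie in $Q=[-1-\log(m/\sigma),\,3]^N$. Let $z^0$ equal $0$ on buyers and $2$ on items. The cube of radius one around $z^0$ is feasible.

*Growth of the objective.* Let $z'$ be the equilibrium point of such a submarket, with allocation $x'$. Let $y\in\mathbb R^N$ satisfy the constraints of that submarket, and put $\Delta_i=y_i-z_i'$. Then

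$$\sum\nolimits_jp_j(y)\ge\sum\nolimits_{i,j}x'_{ij}v_{ij}\beta_i(y)=\sum\nolimits_iB_ie^{\Delta_i}.$$

The equilibrium prices sum to one, so

$$f(y)-f(z')\ge\sum\nolimits_iB_i\big(e^{\Delta_i}-1-\Delta_i\big)\ge0. \tag{10}$$

We have $e^t-1-t\ge\min\{t^2,1\}/3$ for all real $t$. Thus a gap of at most $\sigma\epsilon^2/12$ forces $|\Delta_i|\le\epsilon/2$ for every buyer.

*The algorithm.* Let $\Lambda=(21m+1)(4+\log(m/\sigma))$ and $F=\nabla f/\Lambda$. This map satisfies the assumptions of Section 3. Choose $R=\mathrm{poly}(N/(\sigma\epsilon))$ large enough for those assumptions, for $1/R\le\epsilon$, and for $\Lambda/R\le\sigma\epsilon^2/12$.

Run BCP. By Theorem 1 and convexity, $y$ is feasible for the full market, and

$$f(y)\le\min\nolimits_{K_H}f+\sigma\epsilon^2/12.$$

Put $\bar\beta=\beta(y)$. Query every item once more at $\bar\beta$, which gives $\bar p_j=\max_i\bar\beta_iv_{ij}$. Return the submarket formed by $H_0$, $H$ and these last $m$ cells. Let $(x,p,\beta)$ be any equilibrium of it.

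The equilibrium points of this submarket and of the full market both lie in $K_H$. By (10), both $\beta$ and $\beta^*$ are within a factor $e^{\epsilon/2}$ of $\bar\beta$ in every coordinate.

Both markets contain the cell that attains $\bar p_j$. Hence $p_j$ and $p_j^*$ are both within a factor $e^{\epsilon/2}$ of $\bar p_j$. Together with $u_i=B_i/\beta_i$, this proves the bounds on prices and utilities.

The allocation $x$ clears the market and spends every budget. If $x_{ij}>0$, then $v_{ij}/p_j=1/\beta_i$. For any item $j'$,

$$p_{j'}\ge e^{-\epsilon/2}\,\bar\beta_iv_{ij'}\ge e^{-\epsilon}\beta_iv_{ij'}.$$

So $(x,p)$ is an $\epsilon$-equilibrium of the full market. ∎

### B.2 Proof of Corollary 1

For each positive cell, define the slack $s_{ij}=\log\big(p_j^*/(\beta_i^*v_{ij})\big)\ge0$. Call the cell *tight* if $s_{ij}=0$.

If $s_{ij}>0$, deleting the cell leaves $p^*$ and $\beta^*$ unchanged. The equilibrium of the market without that cell is independent of $v_{ij}$. Hence $\Pr[0<s_{ij}\le\gamma]\le\rho\gamma$.

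Take $\gamma=\delta/(2nm\rho)$. With probability at least $1-\delta/2$, every positive slack exceeds $\gamma$. A cycle of tight cells would force an alternating sum of distinct values $\log v_{ij}$ to vanish. So almost surely the tight cells form a forest, and there are fewer than $N$ of them.

Apply Theorem 2 with $\epsilon=\gamma/8$. The slacks computed from its output $(p,\beta)$ are within $\gamma/4$ of the true ones. The tight cells are therefore exactly those with computed slack below $\gamma/2$.

To list them, query each buyer repeatedly. After each answer, multiply the price of the returned item by $e$ for that buyer's later queries. Stop once the returned cell has slack at least $\gamma/2$ at the posted prices. This takes $O(N)$ queries in total.

The submarket of tight cells has the same equilibrium prices and utilities as the full market. Each of its equilibria is thus an exact equilibrium of the full market. The failure probability is at most $\delta/2+\epsilon\le\delta$. ∎

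### B.3 Proof of Proposition 1

Let $v_{ij}=\alpha_i\alpha'_j$, where $\alpha_1=\alpha_1'=1$ and the other $N-2$ factors are independent and uniform in $\{1,2\}$. At equilibrium,

$$p_j^*/p_1^*=\alpha'_j,\qquad u_i^*/u_1^*=\alpha_iB_i/B_1.$$

Since $e^{4/6}<2$, a correct output determines all the factors.

Each query has at most $3N$ possible answers. Fix the randomness of the algorithm. With $T$ queries it has at most $(3N)^T$ possible outputs, so it succeeds with probability at most $(3N)^T/2^{N-2}$. Hence $T\ge(N-3)/\log_2(3N)$. ∎

## Appendix C: Block-Coordinate Polling for Exchange Markets

### Proof of Theorem 3

*The game.* Rescale as in B.1, and let $K''$ be the set of points of $Q$ that satisfy the constraints in (9).

Introduce a second vector $\zeta\in Q'=[\sigma/(2m),3]^N$, with prices $p_j(\zeta)=\nu'_j\zeta_j$. Let $K'\subseteq Q'$ be defined by the constraints $\zeta_j-\hat v_{ij}\zeta_i\ge0$. Those with $\hat v_{ij}<\sigma/(6m)$ hold throughout $Q'$. The others have the form (1), and one query polls any coordinate.

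The point equal to $1$ on buyers and $2$ on items is the center of a cube of radius $1/2$ inside $K'$. Define

$$\mathcal L(\zeta,z)=\sum\nolimits_{i,j}\omega_{ij}\,\nu'_j\zeta_j\Big[\log\frac{\zeta_j}{\zeta_i}-(z_j-z_i)\Big].$$

This function is affine in $z$. It is convex in $\zeta$, by joint convexity of relative entropy, and it is homogeneous of degree one in $\zeta$. With $p=p(\zeta)$, it can be rewritten as

$$\mathcal L(\zeta,z)=\sum\nolimits_jp_j(\log\zeta_j-z_j)-\sum\nolimits_iB_i(p)(\log\zeta_i-z_i). \tag{11}$$

The map $F=(\nabla_\zeta\mathcal L,-\nabla_z\mathcal L)/\Lambda$ is monotone. It satisfies the bound of Section 3 for some $\Lambda=\mathrm{poly}(N/\sigma)$.

Apply Theorem 1 in dimension $2N$. By (2), convexity in $\zeta$ and linearity in $z$, we obtain $(\bar\zeta,\bar z)\in K'\times K''$ such that

$$\mathcal L(\bar\zeta,z)-\mathcal L(\zeta,\bar z)\le\Lambda/R\qquad\text{for all }(\zeta,z)\in K'\times K''. \tag{12}$$

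*Comparison with an equilibrium.* The endowments are strictly positive, so an exchange equilibrium $(x^*,p^*)$ exists (Arrow and Debreu 1954). Normalize it so that $\sum_jp_j^*=1$. It is then a Fisher equilibrium for the budgets $B_i(p^*)\ge\sigma$.

Let $z^*$ be its point in the coordinates of B.1, and let $\zeta^*=\exp(z^*)$. By the bounds in B.1, $\zeta^*\in K'$.

The payments $p_j^*x_{ij}^*$ have row sums $B_i(p^*)$ and column sums $p_j^*$. On their support, $z_j^*-z_i^*=\log\hat v_{ij}$. So (11) gives

$$\mathcal L(\zeta^*,\bar z)=\sum_{i,j:\,x^*_{ij}>0}p_j^*x_{ij}^*\big[\log\hat v_{ij}-(\bar z_j-\bar z_i)\big]\le0.$$

By (12), $\mathcal L(\bar\zeta,z)\le\Lambda/R$ for every $z\in K''$.

*Approximate incomes.* Some item has $\nu'_j=1$, so $\sum_jp_j(\bar\zeta)\ge\sigma/(2m)$. Divide $\bar\zeta$ by this sum to obtain $\tilde\zeta$. Let $\tilde p=p(\tilde\zeta)$ and $\tilde B_i=B_i(\tilde p)$. These budgets sum to one, and each is at least $\sigma$.

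Let $z^F\in K''$ be the Fisher equilibrium point for the budgets $\tilde B$, with prices $p^F$. By (11) and homogeneity,

$$D_{\rm KL}(\tilde p,p^F)+\sum\nolimits_i\tilde B_i\big(z_i^F-\log\tilde\zeta_i\big)=\mathcal L(\tilde\zeta,z^F)\le\frac{2m\Lambda}{\sigma R}.$$

The vector $\log\tilde\zeta$ satisfies the constraints in (9), and both price vectors sum to one. Hence (10) shows that the sum over $i$ is nonnegative. By Pinsker's inequality, a choice of $R=\mathrm{poly}(N/(\sigma\epsilon))$ with $R\ge2/\epsilon$ ensures

$$\|\tilde p-p^F\|_1\le\sigma\epsilon/4.$$

*The output.* Apply Theorem 2 with budgets $\tilde B$ and accuracy $\epsilon/2$, and let $(x,p)$ be the result. Conditions 1 and 2 hold, and buyer $i$ spends exactly $\tilde B_i$. Moreover,

$$|\tilde B_i-B_i(p^F)|\le\frac{\sigma\epsilon}4\le\frac\epsilon4\,B_i(p^F),\qquad\Big|\log\frac{B_i(p)}{B_i(p^F)}\Big|\le\frac\epsilon2 .$$

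These two bounds give condition 3. The total failure probability is at most $1/R+\epsilon/2\le\epsilon$.

For arbitrary endowments, apply the result to $\omega'_{ij}=(1-\epsilon)\omega_{ij}+\epsilon/n$. This changes the incomes by at most $2\epsilon$ in total. Condition 3 contributes at most $e^\epsilon-1\le2\epsilon$ more. ∎

## Appendix D: Block-Coordinate Polling for Complementary Goods

### D.1 Proof of Theorem 4

The rule (3) implies (6), so Lemmas 2 and 3 hold unchanged. As in A.4, it remains to count the acceptances with $\sum_jq_j=1$ in a finite initial part of the run.

Let $n_j=1+\bar h_j$ and $\Gamma=\sum_jn_j=O(d\log R)$. For the analysis, make $n_j$ copies of coordinate $j$. A *lift* of a set $S$ consists of one copy of each of its members.

*A potential for each set of coordinates.* For $T\subseteq[d]$, let $Y_T=\int e^{-\|\eta\|}\,d\eta$, where the integral is over affine functions of the coordinates in $T$. For every history,

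$$\tfrac1R\|\nabla\eta\|_1+|\eta(z^0)|\le\|\eta\|\le3R^5\|\nabla\eta\|_1+R^4|\eta(z^0)|.$$

So $\log Y_T$ is nonincreasing, and its total decrease is $O((|T|+1)\log R)$.

In any iteration, $\varrho_S\le1/\kappa\le1$ for all $S$. We claim that if $S\subseteq T$, an acceptance decreases $\log Y_T$ by at least $\varrho_S/8$.

To see this, let $\eta_0$ attain $\varrho_S$, with $\|\eta_0\|=1$. Let $\eta$ have density proportional to $e^{-\|\eta\|}$. The density of $\eta+\eta_0$ is at most $e$ times that of $\eta$. By subadditivity,

$$\frac{\varrho_S}2\le\varphi(\varrho_S)\le(1+e)\,\mathbf E\,\varphi\big(a|\eta(z)|\big)=(1+e)\Big(1-\frac{Y_T^+}{Y_T}\Big)\le4\log\frac{Y_T}{Y_T^+}.$$

*Each counted iteration has many disjoint sensitive sets.* Fix a counted iteration, and let $t_0=\lceil\log_2(2\kappa\Gamma)\rceil=O(\log R)$.

For $0\le t<t_0$, choose a maximal disjoint family of lifts of sets with $\varrho_S>2^{-t-1}$. Let $M_t$ be its size. Let $C_t$ be the set of coordinates all of whose copies are used by the family. By maximality, $C_t$ meets every set with $\varrho_S>2^{-t-1}$. Also $\sum_{j\in C_t}n_j\le kM_t$.

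The vector $2^{-t_0}\mathbf 1+\sum_t2^{-t}\mathbf 1_{C_t}$ is therefore feasible for (3). The optimal value of (3) in this iteration is $1/\kappa$, so

$$\frac1\kappa\le\frac1{2\kappa}+k\sum_{t<t_0}2^{-t}M_t.$$

Thus some $t$ satisfies $2^{-t}M_t\ge1/(2k\kappa t_0)$. Label the iteration by the power of two $M$ with $M\le M_t<2M$. Note that $M\le\Gamma$.

*Counting by sampling.* Fix $M$. Sample each copy independently with probability $M^{-1/k}$, and let $T$ be the set of coordinates with a sampled copy. Then $\mathbf E|T|\le\Gamma M^{-1/k}$.

An iteration labeled $M$ has at least $M$ disjoint lifts, and each is fully sampled with probability at least $1/M$. So with probability at least $1-1/e$, the set $T$ contains some $S$ with $\varrho_S>2^{-t-1}$. By the claim, this iteration decreases $\mathbf E\log Y_T$ by $\Omega(1/(\kappa t_0M))$.

The total decrease of $\mathbf E\log Y_T$ is $O(\Gamma M^{-1/k}\log R)$. Hence $O(\Gamma M^{1-1/k}\log^4R)$ iterations have label $M$. Summing over the powers of two $M\le\Gamma$ gives

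$$O(\Gamma^{2-1/k}\log^4R)=O(d^{2-1/k}\log^6R).$$

The remaining conclusions follow as in A.4. ∎

### D.2 Proof of Corollary 2

The utilities are concave and homogeneous of degree one, so the EG program gives an equilibrium (Eisenberg 1961). Its prices sum to one, and $\beta_i^*=B_i/u_i^*=\min_b\langle p^*,b\rangle$.

We minimize the objective of (D) subject to $\langle p,b\rangle\ge\beta_i$ for every bundle $b$ of every buyer $i$. Each constraint has at most $k$ variables, and the queries are exactly the polls.

First obtain one bundle from each buyer by posting $p=0$. In any market that retains these bundles, $B_i/U\le u_i\le mU$ at equilibrium. So its equilibrium point lies in the box

$$\beta\in[\sigma/(2mU),\,2U]^n,\qquad p\in[0,\,2U+2]^m.$$

The point with $\beta_i=1$ and $p_j=2U+1$ is the center of a feasible cube of radius $1/2$. On this box, the gradient of the objective is bounded by $\mathrm{poly}(NU/\sigma)$.

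Theorem 4, with $R=\mathrm{poly}(NU/(\sigma\epsilon))$, therefore gives a feasible point $(\bar p,\bar\beta)$. Its objective is within $\sigma\epsilon^2/12$ of the minimum over $K_H$.

Consider either the full market or the market restricted to the initial bundles and those in $H$. Let $x'$ be an equilibrium allocation of that market, with utilities $u'$. Feasibility gives

$$\sum\nolimits_j\bar p_j\ge\sum\nolimits_i\langle\bar p,x'_i\rangle\ge\sum\nolimits_iu'_i\bar\beta_i.$$

Thus (10) holds with $\Delta_i=\log(\bar\beta_i/\beta_i')$. In both markets, each equilibrium utility is within a factor $e^{\epsilon/2}$ of $B_i/\bar\beta_i$. The equilibrium allocation and utilities of the restricted market have the required properties. ∎
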